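# Proper Calibeating: The Nash Equilibrium Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Hart (2026) proved that complete calibeating under the quadratic score carries over, uniformly, to all bounded proper scoring rules, and that it can be guaranteed on any finite grid by an almost deterministic procedure. We give a short self-contained proof. In each period the forecaster plays a Nash equilibrium of a finite two-person game, in which he minimizes the Brier score and Nature maximizes the calibration score. The forecaster's equilibrium condition yields almost determinism, and Nature's yields the guarantee. The existence of Nash equilibria is the only result quoted, and the error bound is slightly better than the original one.

## 1 Introduction

A forecaster sorts the periods into bins and attaches a probability to each bin. His Brier score $\mathcal B$ accordingly has two parts: the *refinement* score $\mathcal R$, which grades the sorting, and the *calibration* score $\mathcal K$, which grades the attached probabilities. Foster and Vohra (1998) showed that $\mathcal K$ can be made small whatever the outcomes are. Foster and Hart (2023) showed that a forecasting sequence $\mathbf c$ can also *calibeat* a reference sequence $\mathbf b$, that is, bring $\mathcal B(\mathbf c)$ down to $\mathcal R(\mathbf b)$. It can even reach the refinement score of the joint binning $\mathbf b\times\mathbf c$, which is called *complete* calibeating.

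The main theorem of Foster and Hart (2026), stated there as Theorems 10 and 11, frees this from the quadratic score. It says that complete calibeating is always *proper*: it holds for all bounded proper scoring rules at once. It also says that this can be achieved on every finite $\delta$-grid, by a procedure that in each period randomizes only within a ball of radius $\delta$.

The first assertion is elementary. The work lies in the second, whose proof runs through two earlier papers. Foster and Hart (2023) replace the refinement score with an online version and bound the difference by a variance-updating formula. The online score is then controlled by the "outgoing" theorems of Foster and Hart (2021). To keep the randomization local, one passes from the grid to a continuous vector field, finds an outgoing fixed point of that field, and converts this point back into a lottery on nearby grid points. One may ask:

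> *Is there a direct way to obtain a lottery that is both local and safe against every state?*

There is, and it takes place on the grid itself.

**A game that is not zero-sum.** In the usual calibration game Nature tries to raise the calibration score and the forecaster tries to lower it. Optimal strategies in that game have no reason to be local. We keep Nature's payoff and change the forecaster's: he now cares only about the current period's Brier loss. Take any Nash equilibrium, and let $y$ be Nature's mixed strategy.

*First,* the forecaster best replies to $y$, so he uses only the grid points nearest to $y$. His lottery is therefore local. It also adds little to the calibration score if the state is drawn from $y$, because he is then announcing the rounded truth.

*Second,* Nature best replies to this lottery, so no state adds more to the expected calibration score than $y$ does. The bound for $y$ thus holds for every state.

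Summing over the periods finishes the construction. It needs no online refinement score, no outgoing theorem, and no triangulation, interpolation, or rounding scheme. It also removes a factor of $2$ from the time-dependent term of the bound.

**One inequality for all scoring rules.** A single use of properness then gives proper complete calibeating, proper calibeating, and proper calibration together. Entropies and their concavity do not appear, and neither does the monotonicity of the scores under refinement.

We use one outside result.

**Nash's Theorem** (Nash 1951). *Every two-person game with finitely many pure strategies has a pair of mixed strategies each of which is a best reply to the other.*

It follows in a few lines from Brouwer's theorem, on which the earlier proof relies as well. Some tool of this strength is needed, since almost deterministic calibration against an adaptive Nature in turn implies Brouwer's theorem. Both facts are recalled in the Appendix.

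### 1.1 Related Work

The closest arguments are the following. The observation that a forecaster who knows Nature's mixed strategy need only round it is the basis of Hart's minimax proof of calibration (Hart 2025). That proof uses a zero-sum game over a fixed horizon. Bounding the one-period increase of the calibration score is the "forecast hedging" of Foster and Hart (2021). Finding a distribution $y$ such that it is safe to act as if $y$ were true is the principle of Levin (1976) and of defensive forecasting (Vovk, Takemura, and Shafer 2005; see Chernov and Vovk 2010 for a multivalued version). Kakade and Foster (2004) and Vovk (2007) obtain local randomization by solving a continuous problem and then rounding at random.

What is new here, as far as we know, is the non-zero-sum game, in which the forecaster's own incentives do the rounding. The familiar link between the two subjects goes the other way, from calibration to Nash equilibria (Kakade and Foster 2004; Hazan and Kakade 2012; Foster and Hart 2018).

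Other short proofs give less than the full theorem. The almost deterministic procedure of Foster (1999) is for two states. The approachability proof of Mannor and Stoltz (2010) does not give local randomization. Neither does the explicit procedure of Fishelson and Mohri (2026), whose error bound is of order $1/\ln t$. Chen, Huang, Jordan, and Luo (2026) and Fichtl, Guzmán, and Mehta (2026) study rates of calibeating for general proper losses by way of no-regret learning.

Our passage from the quadratic rule to the other rules streamlines Proposition 6 of Foster and Hart (2026). The inequality behind it is the standard one by which calibration bounds regret (Foster and Vohra 1997; Kleinberg, Paes Leme, Schneider, and Teng 2023).

### 1.2 Outline of the Paper

Section 2 gives the definitions. Section 3 states and proves the theorem. Section 4 records its consequences for decision making. The Appendix, which is not needed for the proof, concerns the role of fixed points. We do not revisit the counterexamples of Foster and Hart (2026) or their deterministic procedures for Lipschitz rules.

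## 2 The Setup

We use the notation of Foster and Hart (2026). The set $A$ of *states* is finite, and $C:=\Delta(A)$ is the set of *forecasts*. Each state is viewed as a vertex of $C$, and $\|\cdot\|$ is the Euclidean norm. A *$\delta$-grid* is a set $C_\delta\subset C$ that has a point within distance $\delta$ of each point of $C$.

### 2.1 Scoring Rules

A *scoring rule* $L$ is given by a map $\mathbf L:C\to\mathbb R^A$. The expected loss of the forecast $c$ when the state has distribution $d$ is $L(d,c):=d\cdot\mathbf L(c)$. The rule is *proper* if its *divergence*
$$D^L(d,c):=L(d,c)-L(d,d)$$
is always nonnegative. Let $\mathcal L_1$ be the class of proper rules with $\|\mathbf L(c)-\mathbf L(c')\|\le1$ for all $c,c'\in C$.

The *quadratic* rule $L(d,c)=\|c\|^2-2\,d\cdot c$ has divergence $\|d-c\|^2$. For $y\in C$ and $x\in\mathbb R^A$, expanding the squares gives
$$\mathbb E_{a\sim y}\|a-x\|^2=\|y-x\|^2+1-\|y\|^2. \tag{1}$$

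### 2.2 Scores for Sequences of Forecasts

Period $s$ has a state $a_s$, a forecast $c_s$, and a bin $i_s$. Sequences are written in boldface. Let $n_t(i)$ be the number of periods $s\le t$ in bin $i$, and let $\bar a_t(i)$ be the average state in those periods. The *Brier*, *refinement*, and *calibration* scores are
$$\begin{aligned}
\mathcal B_t^L(\mathbf c)&:=\frac1t\sum_{s\le t}D^L(a_s,c_s),\\
\mathcal R_t^L(\mathbf i)&:=\frac1t\sum_{s\le t}D^L(a_s,\bar a_t(i_s)),\\
\mathcal K_t^L(\mathbf c;\mathbf i)&:=\frac1t\sum_{s\le t}D^L(\bar a_t(i_s),c_s).
\end{aligned}$$
The last is used only when $\mathbf i$ *refines* $\mathbf c$, meaning that $c_s$ is constant on each bin. The superscript is omitted for the quadratic rule.

If the vectors $v_s\in\mathbb R^A$ are constant on each bin, then summing bin by bin gives
$$\sum_{s\le t}a_s\cdot v_s=\sum_{s\le t}\bar a_t(i_s)\cdot v_s. \tag{2}$$
When $\mathbf i$ refines $\mathbf c$, the choice $v_s=\mathbf L(c_s)-\mathbf L(\bar a_t(i_s))$ turns (2) into the usual decomposition
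$$\mathcal B_t^L(\mathbf c)-\mathcal R_t^L(\mathbf i)=\mathcal K_t^L(\mathbf c;\mathbf i). \tag{3}$$

### 2.3 Calibration and Calibeating

Let $B$ be a finite set. In period $t$ a *$\mathbf b$-based procedure* observes the past and the current reference forecast $b_t\in B$, and chooses a lottery from which $c_t$ is drawn. The state $a_t$ is then revealed. The procedure is *$\delta$-almost deterministic* if each of its lotteries is supported in a closed ball of radius $\delta$. The *joint binning* $\mathbf b\times\mathbf c$ puts period $s$ in the bin $(b_s,c_s)$.

For $\varepsilon\ge0$, the procedure is *complete $(\varepsilon,B)$-calibeating* if
$$\limsup_{t\to\infty}\ \sup_{\mathbf a,\mathbf b}\ \mathbb E\left[\mathcal B_t(\mathbf c)-\mathcal R_t(\mathbf b\times\mathbf c)\right]\le\varepsilon^2. \tag{4}$$
The three "proper" concepts all have the form
$$\limsup_{t\to\infty}\ \sup_{L\in\mathcal L_1}\ \sup_{\mathbf a,\mathbf b}\ \mathbb E\left[\mathcal B_t^L(\mathbf c)-\mathcal R_t^L(\mathbf i)\right]\le\varepsilon^2.$$
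The procedure is called

- *proper complete $(\varepsilon,B)$-calibeating* if this holds for $\mathbf i=\mathbf b\times\mathbf c$;
- *proper $(\varepsilon,B)$-calibeating* if it holds for $\mathbf i=\mathbf b$;
- *proper $\varepsilon$-calibrated* if it holds for $\mathbf i=\mathbf c$ (see (3)).

## 3 Proper Complete Calibeating

**Theorem 1.** *Let $B$ be a finite set.*

**(i)** *Every complete $(\varepsilon,B)$-calibeating procedure is proper complete $(\sqrt\varepsilon,B)$-calibeating, proper $(\sqrt\varepsilon,B)$-calibeating, and proper $\sqrt\varepsilon$-calibrated.*

**(ii)** *For every $\delta>0$ and every finite $\delta$-grid $C_\delta$ there is a $\delta$-almost deterministic $\mathbf b$-based procedure, with forecasts in $C_\delta$, such that*
$$\mathbb E\left[\mathcal B_t^L(\mathbf c)-\mathcal R_t^L(\mathbf i)\right]\le\left(\delta^2+|B|\,|C_\delta|\,\frac{\ln t+1}{t}\right)^{1/2}$$
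*for all $t\ge1$, all $\mathbf a$ and $\mathbf b$, all $L\in\mathcal L_1$, and each of $\mathbf i=\mathbf b\times\mathbf c$, $\mathbf i=\mathbf b$, and $\mathbf i=\mathbf c$. In particular, it has the three proper guarantees of (i) with $\varepsilon=\delta$.*

Parts (i) and (ii) are Theorems 10 and 11 of Foster and Hart (2026), where the bound has $2|B|\,|C_\delta|$ in place of $|B|\,|C_\delta|$. They follow from two propositions.

**Proposition 2.** *For every finite $\delta$-grid $C_\delta$ there is a $\delta$-almost deterministic $\mathbf b$-based procedure, with forecasts in $C_\delta$, such that for all $t\ge1$, $\mathbf a$, and $\mathbf b$,*
$$\mathbb E\left[\mathcal K_t(\mathbf c;\mathbf b\times\mathbf c)\right]\le\delta^2+|B|\,|C_\delta|\,\frac{\ln t+1}{t}.$$

**Proposition 3.** *Let $\mathbf a,\mathbf b,\mathbf c$ be any sequences, and let $\mathbf i$ be a binning in which $i_s$ is determined by $(b_s,c_s)$. Then for every $L\in\mathcal L_1$,*
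$$\mathcal B_t^L(\mathbf c)-\mathcal R_t^L(\mathbf i)\le\sqrt{\mathcal K_t(\mathbf c;\mathbf b\times\mathbf c)}.$$

**Proof of Theorem 1.** For each of the three binnings, Proposition 3 and Jensen's inequality give
$$\mathbb E\left[\mathcal B_t^L(\mathbf c)-\mathcal R_t^L(\mathbf i)\right]\le\sqrt{\mathbb E\left[\mathcal K_t(\mathbf c;\mathbf b\times\mathbf c)\right]}.$$
Bound the right-hand side by (3) and (4) to get (i), and by Proposition 2 to get (ii). $\square$

### 3.1 The One-Period Game

**Proof of Proposition 2.** Put $S_0:=0$ and
$$S_t:=t\,\mathcal K_t(\mathbf c;\mathbf b\times\mathbf c)=\sum_{(b,c)}n_t(b,c)\,\|\bar a_t(b,c)-c\|^2,$$
where the sum is over the nonempty bins.

Fix the history before period $t$, and $b_t$. For $c\in C_\delta$, let $n_c:=n_{t-1}(b_t,c)$ be the size of the bin $(b_t,c)$, and let $e_c:=\bar a_{t-1}(b_t,c)-c$ be its error, with $e_c:=0$ if the bin is empty. If period $t$ has state $a$ and forecast $c$, then only this bin changes, and $S_t-S_{t-1}$ equals
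$$J(a,c):=\frac{\|n_ce_c+a-c\|^2}{n_c+1}-n_c\|e_c\|^2.$$
Consider the following finite game.

> Nature chooses $a\in A$ and wants to maximize $J(a,c)$. Simultaneously, the forecaster chooses $c\in C_\delta$ and wants to minimize $\|a-c\|^2$.

The procedure selects a Nash equilibrium $(y,\mu)\in\Delta(A)\times\Delta(C_\delta)$ of this game and draws $c_t$ from $\mu$.

*The forecaster best replies.* By (1), every $c$ in the support of $\mu$ is a grid point nearest to $y$, and so $\|y-c\|\le\delta$. The procedure is thus $\delta$-almost deterministic. For each such $c$, using (1) again, now with $x=c-n_ce_c$, we get
$$\mathbb E_{a\sim y}\,J(a,c)\le\frac{\|n_ce_c+y-c\|^2+1}{n_c+1}-n_c\|e_c\|^2\le\delta^2+\frac1{n_c+1}. \tag{5}$$
The last step uses the convexity of the squared norm, in the form $\|ne+z\|^2/(n+1)\le n\|e\|^2+\|z\|^2$.

*Nature best replies.* Against $\mu$, no state gives Nature more than $y$ does. Averaging (5) over $c\sim\mu$ therefore yields
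$$\mathbb E_{c\sim\mu}\,J(a,c)\le\delta^2+\mathbb E_{c\sim\mu}\left[\frac1{n_c+1}\right]\qquad\text{for every }a\in A. \tag{6}$$

*Summing up.* Apply (6) to the actual state $a_t$, and note that $n_{c_t}+1=n_t(b_t,c_t)$. Taking expectations and adding over the periods gives
$$\mathbb E[S_t]\le t\delta^2+\mathbb E\left[\sum_{s\le t}\frac1{n_s(b_s,c_s)}\right].$$
A bin with $m\le t$ entries contributes $1+\frac12+\dots+\frac1m\le\ln t+1$ to the last sum, and there are at most $|B|\,|C_\delta|$ bins. Divide by $t$. $\square$

### 3.2 From the Quadratic Rule to All Proper Rules

**Proof of Proposition 3.** Put $v_s:=\mathbf L(c_s)-\mathbf L(\bar a_t(i_s))$. These vectors are constant on each joint bin and have norm at most $1$. Properness gives $c_s\cdot v_s\le0$. Hence, by (2) for the joint binning and the Cauchy–Schwarz inequality,
$$\mathcal B_t^L(\mathbf c)-\mathcal R_t^L(\mathbf i)=\frac1t\sum_{s\le t}a_s\cdot v_s\le\frac1t\sum_{s\le t}\big(\bar a_t(b_s,c_s)-c_s\big)\cdot v_s\le\sqrt{\mathcal K_t(\mathbf c;\mathbf b\times\mathbf c)}.\qquad\square$$

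This completes the proof of Theorem 1.

**Remarks.** *(a)* The game is only a device for computing $\mu$; the actual states need not follow $y$. Since (6) holds after every history and for every state, the bounds remain valid against an *adaptive* Nature, who chooses $b_t$ and $a_t$ knowing the past but not the realization of $c_t$. Since Proposition 3 holds path by path, the rule $L$ may even be chosen after the play.

*(b)* If almost determinism is not wanted, any lottery $\mu$ that satisfies the $|A|$ linear inequalities (6) gives the same bound. This recovers the linear-programming ("type MM") form of Foster and Hart's result. For the almost deterministic form, an equilibrium can be found by the finite pivoting algorithm of Lemke and Howson (1964).

*(c)* For several reference sequences, take $B=B^1\times\dots\times B^N$. Proposition 3 applies to each $\mathbf i=\mathbf b^n\times\mathbf c$ and each $\mathbf i=\mathbf b^n$. This gives proper multicalibeating, which is Theorem 19(i) of Foster and Hart (2026).

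*(d)* When $B$ is a singleton, Theorem 1(i) says that $\varepsilon$-calibration implies proper $\sqrt\varepsilon$-calibration. Section 3.1 is then a complete proof that almost deterministic calibrated forecasts exist, for any finite number of states.

## 4 Decision-Making Under Uncertainty

For completeness we derive Foster and Hart's decision-theoretic characterization (their Theorems 24 and 26), following their reasoning.

Let $u:A\times X\to\mathbb R$ be a utility function, and let $x^*(c)\in X$ be an optimal decision for each belief $c\in C$. Then $L^u(a,c):=-u(a,x^*(c))$ defines a proper scoring rule. The average utility from best replying to the forecasts, and the *decision value* of a binning, are
$$U_t:=\frac1t\sum_{s\le t}u(a_s,x^*(c_s)),\qquad V_t(\mathbf i):=\max_{\xi}\frac1t\sum_{s\le t}u(a_s,\xi(i_s)),$$
where $\xi$ ranges over the maps from bins to decisions. The maximum is attained at $\xi(i)=x^*(\bar a_t(i))$, and so
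$$V_t(\mathbf i)-U_t=\mathcal B_t^{L^u}(\mathbf c)-\mathcal R_t^{L^u}(\mathbf i). \tag{7}$$
Say that a quantity *vanishes universally* if its expectation tends to $0$ uniformly over $\mathbf a$, $\mathbf b$, and all $(u,x^*)$ with $L^u\in\mathcal L_1$.

**Corollary 4.** *For a $\mathbf b$-based procedure the following are equivalent.*

**(i)** *It is complete $(0,B)$-calibeating.*

**(ii)** *It is proper complete $(0,B)$-calibeating.*

**(iii)** *The joint regret $V_t(\mathbf b\times\mathbf c)-U_t$ vanishes universally.*

**(iv)** *The regret $V_t(\mathbf c)-U_t$ and the added value $V_t(\mathbf b\times\mathbf c)-V_t(\mathbf c)$ both vanish universally ("no regret" and "subsuming").*

**Proof.** Theorem 1 shows that (i) implies (ii). The converse holds because $\mathcal L_1$ contains a positive multiple of the quadratic rule. Every proper rule $L$ is of the form $L^u$: take $X=C$, $u=-L$, and $x^*(c)=c$. So (7) shows that (ii) and (iii) are equivalent. Finally, the two quantities in (iv) are nonnegative and add up to the one in (iii). $\square$

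## A Appendix

We recall two known arguments. The first shows that quoting Nash's theorem conceals nothing beyond Brouwer's. The second shows that Brouwer's theorem is already contained in the adaptive form of Proposition 2.

### A.1 From Brouwer to Nash

This is the proof of Nash (1951). Given mixed strategies $(p_1,p_2)$, let $g_j(k)$ be the positive part of what player $j$ gains by switching to the pure strategy $k$, and put $G_j:=\sum_kg_j(k)$. The continuous map that replaces each $p_j$ with $(p_j+g_j)/(1+G_j)$ has a fixed point, and there $g_j=G_jp_j$. A worst pure strategy $k$ in the support of $p_j$ has $g_j(k)=0$. Hence $G_j=0$ for both players, and the fixed point is an equilibrium.

### A.2 From Almost Deterministic Calibration to Brouwer

The idea is taken from Foster and Hart (2018, 2021). Let $f:C\to C$ be continuous, with modulus of continuity $\omega$. Let $B$ be a singleton, and take any $\delta$-almost deterministic procedure on $C_\delta$ that satisfies the bound of Proposition 2 against an adaptive Nature. Let $y_s\in C$ be the center of a $\delta$-ball that contains the support of its lottery in period $s$, and let Nature draw $a_s$ from $f(y_s)$.

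For $c\in C_\delta$ put $M_t(c):=\sum_{s\le t:\,c_s=c}(a_s-f(y_s))$. This is a martingale with $\mathbb E\|M_t(c)\|^2\le t$. By the triangle inequality, every nonempty bin satisfies
$$n_t(c)\,\|f(c)-c\|\le n_t(c)\,\omega(\delta)+\|M_t(c)\|+n_t(c)\,\|\bar a_t(c)-c\|.$$
Summing over $c$, dividing by $t$, and taking expectations gives
$$\min_{c\in C}\|f(c)-c\|\le\omega(\delta)+\frac{|C_\delta|}{\sqrt t}+\sqrt{\mathbb E\left[\mathcal K_t(\mathbf c;\mathbf c)\right]}.$$
Letting $t\to\infty$ and then $\delta\to0$ shows that $f$ has a fixed point.
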